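\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=1in]{geometry}
\usepackage[square,sort,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\epsilon}{\varepsilon}

\title{Smooth Strongly Monotone Operators Have\\ Smooth Asplund Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Asplund's theorem splits a monotone operator into the gradient of a convex function and an acyclic monotone operator. We show that if a strongly monotone operator on $\R^d$ is of class $C^k$ with $3\le k\le\infty$, or is real-analytic, then the two parts can be chosen in the same class. For strictly monotone operators this is false: in every dimension $d\ge2$ there is a real-analytic Lipschitz one whose only Asplund decomposition is not $C^1$.
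\end{abstract}

\section{Introduction}\label{sec:intro}

An operator $F:\R^d\to\R^d$ is \emph{monotone} if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$, and \emph{strongly monotone} if $F-\mu\,\mathrm{Id}$ is monotone for some $\mu>0$. Call a convex function $h$ a \emph{summand} of $F$ if $F=\partial h+T$ for some monotone $T$. A monotone operator is \emph{acyclic} if all of its summands are affine. \citet{asplund1970} proved that every continuous monotone operator on $\R^d$ can be written as
\[
F=\nabla g+S,\qquad g\text{ convex},\quad S\text{ acyclic}.
\]
The function $g$ is a maximal summand, supplied by Zorn's lemma, and little is known about it.

\citet{shugart2026} recently answered a question of \citet{borwein2007} by showing that a sum of two acyclic operators need not be acyclic. His two operators are the acyclic parts of the real-analytic maps
\begin{equation}\label{eq:Fpm}
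F_\pm(x,y)=(x\pm\cos x\sin y,\ y\mp\sin x\cos y),
\end{equation}
and the argument gives no information about their smoothness. This raises a basic question: how much of the regularity of $F$ can its two parts retain? The best results we know are due to \citet{lee2026}, who use the decomposition to design accelerated algorithms. They show that both parts inherit Lipschitz continuity. They also compute a decomposition of the real-analytic operator $F_++\mathrm{Id}$, and its parts are not $C^2$. Some loss is to be expected, since a maximal solution of the Hessian inequality $0\preceq\nabla^2g\preceq\frac12(DF+DF^\top)$ resembles the solution of an obstacle problem.

In this paper we show that for strongly monotone operators the loss can be avoided altogether. If such an operator is $C^k$ with $3\le k\le\infty$, or real-analytic, then it has an Asplund decomposition of the same class (Theorem~\ref{thm:main}). It is enough that $F$ have a $C^2$ summand with positive definite Hessian. Without an assumption of this kind, Lipschitz continuity is the true limit, even for real-analytic and strictly monotone $F$ (Theorem~\ref{thm:counter}).

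The proof uses \emph{null arcs}, which are curves along which $S$ does not expand. The gradient of any summand of $S$ is constant on a null arc. For segments, observations of this kind appear in~\citep{borwein2007} and~\citep[Theorem 3.2]{bauschke2010}. We show that a short null arc can be created at any point, in any direction, by a smooth local change of $g$. Where the curl of $F$ varies, some of these arcs must bend, and so every summand of $S$ is affine on a set of dimension at least two. A sparse collection of further arcs then spreads this flatness over all of $\R^d$. In this way $g$ becomes maximal although it touches its constraint only along isolated curves. The propagation of rigidity is similar in spirit to Johansen's construction of extremal convex functions~\citep{johansen1974}, which are piecewise affine.

\section{Preliminaries}\label{sec:prelim}

We assume $d\ge2$, since in dimension one every continuous monotone operator is a gradient. We write $B(z,r)$ for the closed ball, $C^\omega$ for real-analytic, and
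\[
E_F=\tfrac12(DF+DF^\top),\qquad W_F=\tfrac12(DF-DF^\top).
\]
A locally Lipschitz $F$ is monotone if and only if $E_F\succeq0$ almost everywhere. If $h$ is convex and differentiable, then each level set $\{\nabla h=p\}$ is closed and convex, being the set of minimizers of $h-\langle p,\cdot\rangle$. We need four more facts. The first is standard; see also~\citep[Lemma A.1]{lee2026} for the Lipschitz bound.

\begin{lemma}[Summands along curves]\label{lem:summand}
Let $S\in C^1$ be monotone and let $h$ be a summand of $S$. Then $\nabla h$ exists and is locally Lipschitz, $0\preceq\nabla^2h\preceq E_S$ almost everywhere, and for every $C^1$ curve $\gamma:[0,1]\to\R^d$,
\begin{equation}\label{eq:curve}
|\nabla h(\gamma(1))-\nabla h(\gamma(0))|\le\int_0^1\big(\|E_S(\gamma)\|\,\langle E_S(\gamma)\gamma',\gamma'\rangle\big)^{1/2}\,dt .
\end{equation}
\end{lemma}
\begin{proof}
The function $h$ is finite because $\partial h$ has full domain. Let a subscript $\epsilon$ denote mollification. Both $\nabla h_\epsilon$ and $S_\epsilon-\nabla h_\epsilon$ are monotone, so $0\preceq\nabla^2h_\epsilon\preceq(E_S)_\epsilon$. Hence the maps $\nabla h_\epsilon$ are locally equi-Lipschitz and $|\nabla^2h_\epsilon\, v|^2\le\|(E_S)_\epsilon\|\langle(E_S)_\epsilon v,v\rangle$. Integrate along $\gamma$ and let $\epsilon\to0$.
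\end{proof}

\begin{lemma}[Logarithmic cutoff]\label{lem:cutoff}
Given $M,\epsilon>0$, there is $\Lambda\ge5$ with the following property. For each symmetric matrix $Q$ with $\|Q\|\le M$ there is $u_Q\in C^\infty$, supported in $B(0,\Lambda)$ and equal to $\frac12\langle Qx,x\rangle$ on $B(0,3)$, whose Hessian at every point is within $\epsilon$ of $\theta Q$ for some $\theta\in[0,1]$.
\end{lemma}
\begin{proof}
Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\theta(x)=\zeta(L^{-1}\log(|x|/3))$ and $u_Q=\frac12\theta(x)\langle Qx,x\rangle$. Then $\nabla^2u_Q=\theta Q+O(M/L)$, so it suffices to take $L$ large.
\end{proof}

\begin{lemma}[Analytic approximation {\citep[Lemma 6]{whitney1934}}]\label{lem:approx}
If $g\in C^2(\R^d)$ and $\epsilon:\R^d\to(0,\infty)$ is continuous, then some real-analytic $\tilde g$ satisfies $\|\nabla^2\tilde g(x)-\nabla^2g(x)\|\le\epsilon(x)$ for all $x$.
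\end{lemma}

\begin{lemma}[Extension from a curve]\label{lem:extend}
Let $\gamma(t)=(t,y(t))$, $|t|\le3$, be a $C^1$ curve with $|y'|\le1$. Let $J^\alpha$, $|\alpha|\le m$, be continuous functions of $t$ such that $(J^\alpha)'=\sum_iJ^{\alpha+e_i}\gamma_i'$ whenever $|\alpha|<m$. Then some $\varphi\in C^m(\R^d)$ satisfies $\partial^\alpha\varphi\circ\gamma=J^\alpha$ for all $|\alpha|\le m$, and $\|\varphi\|_{C^m}\le C(d,m)\max_\alpha\sup|J^\alpha|$.
\end{lemma}
\begin{proof}
Let $T_s$ be the polynomial of degree at most $m$ with $\partial^\alpha T_s(\gamma(s))=J^\alpha(s)$, and put $R^\alpha(t)=J^\alpha(t)-\partial^\alpha T_s(\gamma(t))$. Then $R^\alpha(s)=0$, and $(R^\alpha)'=\sum_iR^{\alpha+e_i}\gamma_i'$ for $|\alpha|<m$. If $\varpi$ is a modulus of continuity for the $J^\alpha$ with $|\alpha|=m$, downward induction gives $|R^\alpha(t)|\le C\varpi(|t-s|)|t-s|^{m-|\alpha|}$. Since $|t-s|\le|\gamma(t)-\gamma(s)|$, this is the hypothesis of Whitney's extension theorem~\citep{whitney1934}. That theorem gives $\varphi$, with a norm bound whose constant depends only on $d$, $m$ and the diameter of the curve~\citep[Chapter I, \S3]{malgrange1966}.
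\end{proof}

\section{Main Result}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
Let $k\in\{3,4,\dots\}\cup\{\infty,\omega\}$ and let $F:\R^d\to\R^d$ be of class $C^k$. Assume that $F$ is strongly monotone or, more generally, that it has a $C^2$ summand whose Hessian is positive definite everywhere. Then $F$ has an Asplund decomposition $F=\nabla g+S$ in which $\nabla g$ and $S$ are of class $C^k$ and $\nabla^2g\succ0$ everywhere. Moreover:
\begin{enumerate}
\item[(i)] If $k=\omega$ and $W_F$ is not constant, one can also arrange that $E_S\succ0$ everywhere.
\item[(ii)] If $k\ne\omega$, $F$ is strongly monotone, and $DF$ is periodic with respect to a lattice of full rank, one can also arrange that $\nabla^2g$ and $DS$ are periodic.
\end{enumerate}
\end{theorem}

The general hypothesis is necessary for the conclusion, since $g$ is such a summand. We prove the theorem after five lemmas, in which $F\in C^k$ is fixed and $3\le k\le\infty$. We use the following terms.
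\begin{itemize}
\item A function $g\in C^{k+1}$ is \emph{admissible} if $0\prec\nabla^2g\preceq E_F$ everywhere. Its \emph{contact set} $N(g)$ is the closed set where $E_F-\nabla^2g$ is singular. It is \emph{strict} if $N(g)=\emptyset$.
\item An \emph{arc} is the graph of a $C^1$ map over a compact line segment. An arc $\gamma$ is \emph{null} for $g$ if $(E_F-\nabla^2g)\gamma'=0$ along it.
\item A \emph{modification} of an admissible $g$ in an open set $U$ is an admissible function $g+\psi$ such that $\psi$ has compact support in $U\setminus N(g)$, and $N(g+\psi)\setminus N(g)$ is a finite union of disjoint null arcs. We call these the \emph{new arcs}. Arcs that were null for $g$ remain null.
\item A family of sets \emph{flattens} $X\subset\R^d$ if every differentiable convex function whose gradient is constant on each member of the family has constant gradient on $X$. The family then also flattens $\conv X$.
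\end{itemize}
By Lemma~\ref{lem:summand}, if $g$ is admissible and its null arcs flatten $\R^d$, then $F-\nabla g$ is acyclic. Note also that a connected open set stays connected when finitely many disjoint arcs contained in it are removed. Indeed, an arc is the image of a segment under a homeomorphism of $\R^d$, so it has arbitrarily small neighborhoods with connected boundary, and paths can be rerouted along these boundaries.

\subsection{Creating a null arc}

\begin{lemma}[One arc]\label{lem:arc}
Let $g$ be admissible and let $K$ be a compact set disjoint from $N(g)$. There are $\Lambda\ge5$ and $\delta_0>0$ such that the following holds for all $z\in K$, all unit vectors $\nu$, and all $\delta\in(0,\delta_0]$. There is a modification $g+\psi$, with $\psi$ supported in $B(z,\Lambda\delta)$, that has exactly one new arc. This arc passes through $z$ with tangent $\nu$, and its endpoints are within $\delta/(10\sqrt d)$ of $z\pm\delta\nu$.
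\end{lemma}

\begin{proof}
Put $A=E_F(z)-\nabla^2g(z)$ and $A'=E_F(z)$. By compactness there is $\kappa>0$, independent of $z\in K$, with $A\succeq\kappa I$, $A'-A\succeq\kappa I$ and $\|A'\|\le1/\kappa$. Choose orthonormal coordinates $x=(t,n)\in\R\times\R^{d-1}$ with $\nu=e_1$. All constants below are uniform in $z$ and $\nu$.

\emph{Step 1: a model with a straight arc.} Let $q(t,n)=\frac12|n|^2(1+t^2/100)$. The $nn$-block of $\nabla^2q$ is positive definite, and its Schur complement is
\begin{equation}\label{eq:schur}
\frac{|n|^2}{100}\cdot\frac{100-3t^2}{100+t^2}.
\end{equation}
Thus $\nabla^2q\succeq0$ for $|t|\le3$, and~\eqref{eq:schur} is strongly convex in $n$, uniformly for these $t$.

Let $\beta$ be smooth and nondecreasing, with $\beta=0$ on $[0,1]$, $\beta>0$ on $(1,\infty)$ and $\beta=1$ on $[2,\infty)$. Define $v$ by $\nabla v(x)=\beta(|x|)x$, normalized so that $v=|x|^2/2$ for $|x|\ge2$. Then $\nabla^2v=0$ for $|x|\le1$ and $\nabla^2v\succ0$ for $|x|>1$. Let $\chi$ be smooth, equal to $1$ on $B(0,2)$, and supported in the interior of $B(0,3)$. Choose $c>0$ with $c\|\nabla^2(\chi q)\|\le\frac12$, and then $s\in(0,\kappa/2]$ with $s\|\nabla^2(v+c\chi q)\|\le\kappa/2$ everywhere. Apply Lemma~\ref{lem:cutoff} with $Q=A-sI$ and $\epsilon=s/2$. This fixes $\Lambda$. Put
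\[
H=s(v+c\chi q)+\tfrac12\langle Qx,x\rangle-u_Q .
\]
On $B(0,3)$ we have $H=s(v+c\chi q)$. Elsewhere $\nabla^2H$ is within $s/2$ of a convex combination of $A$ and $sI$. Therefore
\begin{equation}\label{eq:H}
\nabla^2H\preceq A'-\tfrac\kappa2I\ \text{ on }\R^d,\qquad \nabla^2H\succeq\tfrac s2I\ \text{ for }|x|\ge2,\qquad H=\tfrac12\langle Ax,x\rangle\ \text{ for }|x|\ge\Lambda .
\end{equation}

\emph{Step 2: reduction to a cylinder.} Put $R(x)=(E_F-\nabla^2g)(z+\delta x)-A$. Then $R=O(\delta)$ in $C^{m-1}(B(0,\Lambda))$ for every finite $m\le k$. Let $G=sc\nabla^2q+R$ on the cylinder $\Sigma=\{|t|\le3,\ |n|\le3\}$. In Step 3 we find $\varphi\in C^{k+1}(\Sigma)$ and a curve $y$ such that $\|\varphi\|_{C^4}+\|y\|_{C^1}=O(\delta)$, $y(0)=y'(0)=0$, and
\begin{equation}\label{eq:goal}
G+\nabla^2\varphi\succeq0\text{ on }\Sigma,\text{ and it is singular exactly where }n=y(t),\text{ with kernel }\R(1,y'(t)).
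\end{equation}
Given these, define $\psi(z+\delta x)=-\delta^2\big(H(x)-\frac12\langle Ax,x\rangle+\chi(x)\varphi(x)\big)$. This function is supported in $B(z,\Lambda\delta)$, which misses $N(g)$ for small $\delta$. For $|x|\le\Lambda$,
\[
\hat E(x):=\big(E_F-\nabla^2(g+\psi)\big)(z+\delta x)=\nabla^2H(x)+R(x)+\nabla^2(\chi\varphi)(x).
\]
By~\eqref{eq:H}, for small $\delta$ we have $\nabla^2(g+\psi)\succeq(\kappa/2-O(\delta))I\succ0$ on this ball, and $\hat E\succ0$ for $2\le|x|\le\Lambda$. On $B(0,2)$ we have $\hat E=s\nabla^2v+G+\nabla^2\varphi\succeq0$. This matrix is singular exactly at the points $(t,y(t))$ of $B(0,1)$, and there it annihilates $(1,y'(t))$. Since $|y(t)|=O(\delta|t|)$ and $y'=O(\delta)$, the derivative of $t^2+|y(t)|^2$ has the sign of $t$. So these points form a single arc, with endpoints $\pm e_1+O(\delta)$. Undoing the scaling gives the lemma.

\emph{Step 3: bending the arc.} Write $G=\begin{pmatrix}a&b^\top\\ b&C\end{pmatrix}$ with $a$ scalar, so that $C\succ0$ for small $\delta$. For $p\in\R^{d-1}$ put
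\[
\sigma(t,n,p)=a(t,n)-\big\langle C(t,n)^{-1}(b(t,n)+p),\ b(t,n)+p\big\rangle .
\]
Consider the initial value problem
\begin{equation}\label{eq:ode}
y'=-C(t,y)^{-1}(b(t,y)+p),\qquad p'=-\nabla_n\sigma(t,y,p),\qquad y(0)=0,\quad p(0)=-b(0,0).
\end{equation}
When $R=0$, the system is smooth and its solution is $y=p=0$, along which $\sigma=0$. In general, its right side is $C^{k-2}$ with $k-2\ge1$. For finite $m\le k$, the right side is within $O(\delta)$ of the unperturbed one in $C^{m-2}$, and $\sigma$ is within $O(\delta)$ of the unperturbed one in $C^{m-1}$. By Gr\"onwall's inequality and differentiation of~\eqref{eq:ode}, the solution exists on $[-3,3]$ for small $\delta$, and the functions $y$, $p$ and $\sigma(t,y(t),p(t))$ are $O(\delta)$ in $C^{m-1}$. Also $y'(0)=0$.

Let $P(t)=\int_0^tp$. Define functions $J_i(t)$, for finite $i\le k+1$, by
\[
J_2=-\sigma(t,y,p),\qquad J_i'=J_{i+1}+\langle P^{(i)},y'\rangle,\qquad J_0(0)=J_1(0)=0 .
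\]
The middle relation determines $J_1$ and $J_0$ by integration, and $J_3,J_4,\dots$ by differentiation. Inductively $J_i\in C^{k+1-i}$ for $i\ge2$, and each $J_i$ is $O(\delta)$. We choose $\varphi$ so that, along the curve $(t,y(t))$ and up to total order $k+1$,
\begin{equation}\label{eq:jet}
\partial_t^i\varphi=J_i,\qquad \partial_t^i\nabla_n\varphi=P^{(i)},\qquad\text{all derivatives of order at least two in $n$ vanish.}
\end{equation}
For finite $k$, these data satisfy the hypothesis of Lemma~\ref{lem:extend}, which gives $\varphi\in C^{k+1}$ of norm $O(\delta)$. For $k=\infty$, take $\varphi=J_0(t)+\langle P(t),n-y(t)\rangle$. In both cases $\|\varphi\|_{C^4}=O(\delta)$.

It follows that $G+\nabla^2\varphi$ is within $O(\delta)$ of $sc\nabla^2q$ in $C^2(\Sigma)$. So its $nn$-block is positive definite and, by~\eqref{eq:schur}, the Schur complement of that block is strongly convex in $n$ for each $t$. By~\eqref{eq:jet} and~\eqref{eq:ode}, at $n=y(t)$ this Schur complement has value $\sigma+J_2=0$ and $n$-gradient $\nabla_n\sigma+p'=0$. It is therefore positive for $n\ne y(t)$. At $n=y(t)$ the kernel of $G+\nabla^2\varphi$ is spanned by $(1,-C^{-1}(b+p))=(1,y')$. This proves~\eqref{eq:goal}.
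\end{proof}

\subsection{Creating and spreading flatness}

The next lemma is the only place where the variation of $W_F$ is used.

\begin{lemma}[A flat ball]\label{lem:seed}
Let $g$ be admissible, and let $U$ be an open ball, disjoint from $N(g)$, on which $W_F$ is not constant. Then $g$ has a modification in $U$ whose new arcs flatten an open ball contained in $U$.
\end{lemma}

\begin{proof}
Write $W=W_F$. There are $z\in U$ and a unit vector $\nu$ with $(\partial_\nu W)(z)\nu\ne0$. Otherwise $\partial_lW_{ij}$ would be antisymmetric in $(j,l)$ as well as in $(i,j)$, and the identity $\partial_lW_{ij}+\partial_iW_{jl}+\partial_jW_{li}=0$ would give $\nabla W=0$ on $U$.

Apply Lemma~\ref{lem:arc} at $z$ in direction $\nu$, with small $\delta$, and let $S=F-\nabla(g+\psi)$. We claim that the new arc is not a segment. If it were, it would have direction $\nu$, and differentiating $E_S\nu=0$ along it would give $(\partial_\nu E_S)(z)\nu=0$. Moreover, $x\mapsto\langle E_S(x)\nu,\nu\rangle$ is minimal at $z$. Since $W_S=W$, for every vector $w$ we would have, at $z$,
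\[
0=\partial_w\langle DS\,\nu,\nu\rangle=\langle(\partial_\nu DS)w,\nu\rangle=\langle(\partial_\nu E_S)w,\nu\rangle+\langle(\partial_\nu W)w,\nu\rangle=-\langle w,(\partial_\nu W)\nu\rangle .
\]
This contradicts the choice of $z$ and $\nu$.

The arc thus flattens a convex set $Z\subset U$ of dimension at least $2$, namely its convex hull. Suppose $\dim Z<d$. Pick a point of $Z$ that is not on any of the finitely many arcs created so far. Apply Lemma~\ref{lem:arc} there, in a direction orthogonal to $Z$ and with small $\delta$. The new arc $\gamma$ meets $Z$, so the arcs now flatten $\conv(Z\cup\gamma)\subset U$, which has larger dimension. After at most $d-2$ such steps the dimension is $d$.
\end{proof}

To enlarge a flat ball, we use arcs that begin inside it and end outside. The balls in Lemma~\ref{lem:arc} are much larger than the arcs they contain, and they must not overlap. We place them at random, using the hard-core thinning of \citet{matern1986}.

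\begin{lemma}[Spreading flatness]\label{lem:spread}
Let $g$ be admissible and let $\Gamma$ be a compact connected set disjoint from $N(g)$. Let $V\supset\Gamma$ be open, and let $D$ be an open set that meets $\Gamma$. Then $g$ has a modification in $V$ whose new arcs, together with $D$, flatten $\Gamma$.
\end{lemma}

\begin{proof}
Choose $c_0\in\Gamma$ and $\rho>0$ such that $B(c_0,\rho)\subset D$ and the set $K=\{\dist(\cdot,\Gamma)\le3\rho\}$ lies in $V\setminus N(g)$. Let $K'=\{\dist(\cdot,\Gamma)\le2\rho\}$, and take $\Lambda$ from Lemma~\ref{lem:arc} for $K$. For small $\delta$, put $\tau=\delta/(10\sqrt d)$ and $\eta=\delta^{3/4}$. We first find a modification such that, for every $z\in K'$ and every unit vector $\nu$, some new arc has endpoints $x^-,x^+$ with
\begin{equation}\label{eq:cross}
|x^--z|\le2\eta,\qquad\langle x^--z,\nu\rangle\le-\tau,\qquad\langle x^+-z,\nu\rangle\ge\tau .
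\end{equation}

Give the points of the grid $K\cap(\tau/\sqrt d)\Z^d$ independent uniform labels in $\{0,1,\dots,d\}$. Keep a point if its label is nonzero and all other grid points within distance $2\Lambda\delta$ have label $0$. At each kept point $y$, with label $i$, apply Lemma~\ref{lem:arc} with direction $e_i$ and scale $\delta$. The balls $B(y,\Lambda\delta)$ are disjoint and lie in $V$ for small $\delta$, so the sum of the perturbations gives a modification in $V$. A given grid point is kept with a given nonzero label with probability at least $\pi_0$, where $\pi_0>0$ depends only on $d$ and $\Lambda$.

Take a set of $O(\delta^{-2d})$ pairs $(z',\nu')$, with $z'\in K'$ and $|\nu'|=1$, that approximates every pair $(z,\nu)$ to within $\tau$ in each component. For each such pair fix an index $i$ with $|\nu_i'|\ge d^{-1/2}$ and a unit vector $w\perp\nu'$. For $0\le j<\ell:=\lfloor\eta/(5\Lambda\delta)\rfloor$, let $y_j$ be a grid point within $\tau$ of $z'+5\Lambda\delta jw$. These points are more than $4\Lambda\delta$ apart, so the events that $y_j$ is kept with label $i$ are independent. The probability that all these events fail for some pair is at most $O(\delta^{-2d})(1-\pi_0)^\ell$. This tends to $0$ with $\delta$. Fix a labeling for which every pair has a success.

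Given $(z,\nu)$, let $(z',\nu')$ approximate it and let $y=y_j$ be a success. For small $\delta$ we have $|y-z'|\le\eta+\tau\le1$, and hence
\[
|\langle y-z,\nu\rangle|\le|\langle y-z',\nu'\rangle|+|y-z'|\,|\nu-\nu'|+|z-z'|\le3\tau,\qquad \delta|\nu_i|\ge9\tau .
\]
The endpoints of the arc at $y$ are within $\tau$ of $y\pm\delta e_i$. In a suitable order they satisfy~\eqref{eq:cross}. We take $\delta$ small enough that also $2\eta^2\le\rho\tau$.

Now let $h$ be differentiable and convex, with $\nabla h$ constant on $D$ and on each new arc. Let $Z$ be the level set of $\nabla h$ that contains $D$. Suppose that $B(c,r)\subset Z$ for some $c\in\Gamma$ and $r\in[\rho,2\rho]$. For a unit vector $\nu$, apply~\eqref{eq:cross} with $z=c+r\nu\in K'$. Then
\[
|x^--c|^2\le r^2-2r\tau+4\eta^2\le r^2 .
\]
So $x^-\in Z$, and therefore $x^+\in Z$. Also $\langle x^+-c,\nu\rangle\ge r+\tau$. Since $\nu$ is arbitrary and $Z$ is closed and convex, $B(c,r+\tau)\subset Z$.

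Iterating, $B(c,\rho)\subset Z$ implies $B(c,2\rho)\subset Z$. This in turn gives $B(c',\rho)\subset Z$ for all $c'\in\Gamma$ within distance $\rho$ of $c$. Starting at $c_0$ and using the connectedness of $\Gamma$, we obtain $\Gamma\subset Z$.
\end{proof}

\begin{lemma}[Flattening a finite set]\label{lem:link}
Let $g_0$ be strict, let $U$ be a connected open set on which $W_F$ is not constant, and let $X\subset U$ be finite. Then $g_0$ has a modification in $U$ whose new arcs flatten $\conv X$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:seed} in an open ball in $U\setminus X$ on which $W_F$ is not constant, and let $D$ be the resulting flat ball. The complement of the new arcs in $U$ is open and connected. So it contains a finite connected union $\Gamma$ of paths that contains $X$ and meets $D$. Apply Lemma~\ref{lem:spread} with $V=U$.
\end{proof}

Null arcs need not survive analytic approximation. The last lemma replaces them by arcs that are almost null, with an error that tends to zero at infinity.

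\begin{lemma}[Stable flattening]\label{lem:stable}
Let $k=\infty$ and let $g_0$ be strict. Let $U_1,U_2,\dots$ be a locally finite family of disjoint connected open sets, on each of which $W_F$ is not constant, and let $X_j\subset U_j$ be finite. Then there are a strict $g_1$, with $\nabla^2g_1=\nabla^2g_0$ outside $\bigcup_jU_j$, and a continuous $\epsilon:\R^d\to(0,\infty)$ with the following property. If $g$ is smooth and $\|\nabla^2g-\nabla^2g_1\|\le\epsilon$ pointwise, then $g$ is strict, and for every summand $h$ of $F-\nabla g$ and every $j$, the set $\nabla h(\conv X_j)$ has diameter at most $1/j$.
\end{lemma}

\begin{proof}
Let $g_0+\psi_j$ be the modification given by Lemma~\ref{lem:link} for $U_j$ and $X_j$, and let $\mathcal A_j$ be its family of new arcs. By Lemma~\ref{lem:summand} and the Arzel\`a--Ascoli theorem, the summands of $F$ with $h(0)=0$ and $\nabla h(0)=0$ are relatively compact in $C^1_{\rm loc}$. Their limits are differentiable and convex. Since $\mathcal A_j$ flattens $\conv X_j$, there is $\epsilon_j>0$ such that every summand $h$ of $F$ satisfies
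\begin{equation}\label{eq:stable}
\operatorname{diam}\nabla h(\gamma)\le\epsilon_j\ \text{ for all }\gamma\in\mathcal A_j\quad\Longrightarrow\quad\operatorname{diam}\nabla h(\conv X_j)\le1/j .
\end{equation}
Put $g_1=g_0+\sum_jt_j\psi_j$ with $0<t_j<1$. On $U_j$ this is a proper convex combination of the strict function $g_0$ and the admissible function $g_0+\psi_j$, so $g_1$ is strict. Hence $g$ is strict if $\epsilon$ is small enough.

For $S=F-\nabla g$ and $\gamma\in\mathcal A_j$, we have $\|E_S\|\le\|E_F\|$ and $\langle E_S\gamma',\gamma'\rangle\le C_j(1-t_j+\max_\gamma\epsilon)|\gamma'|^2$, where $C_j$ does not depend on $t_j$ or $\epsilon$. Choose $t_j$ close to $1$, and then $\epsilon$ small on the arcs of $\mathcal A_j$, so that the integral in~\eqref{eq:curve} is at most $\epsilon_j$ on each of these arcs. The requirements on $\epsilon$ are locally finite, so they can all be met. Every summand of $S$ is a summand of $F$, and~\eqref{eq:stable} applies to it.
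\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $W_F$ is a constant matrix $W$. Then $F(x)-Wx$ is the gradient of a function $g$ with $\nabla^2g=E_F\succ0$. The remainder $S(x)=Wx$ is acyclic by Lemma~\ref{lem:summand}, and we are done.

Assume from now on that $W_F$ is not constant. If $g_*$ is the summand in the hypothesis, then $0\prec\frac12\nabla^2g_*\prec E_F$. Applying Lemma~\ref{lem:approx} to $g_*/2$ gives a smooth strict function $g_0$.

\emph{The case $3\le k\le\infty$.} We construct admissible functions $g_j$ and radii $r_j\to\infty$ such that $N(g_j)$ is a finite union of disjoint null arcs that flatten $B(0,r_j)$. Lemma~\ref{lem:link} with $U=\R^d$ gives $g_1$ with $r_1=3$.

Given $g_j$, choose $r_{j+1}\ge r_j+1$ so that $N(g_j)$ lies in the interior of $B(0,r_{j+1})$. Since $\R^d\setminus N(g_j)$ is connected, it contains a path from the sphere $\{|x|=r_{j+1}\}$ to the ball $B(0,r_j-1)$. Stop the path when it first reaches that ball, and let $\Gamma$ be the union of the path and the sphere. Apply Lemma~\ref{lem:spread} with $V=\{|x|>r_j-2\}$ and $D=\{|x|<r_j\}$ to obtain $g_{j+1}$. The old and new arcs together flatten $\conv\Gamma\supset B(0,r_{j+1})$.

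Since $g_{j+1}=g_j$ on $B(0,r_j-2)$, the sequence is eventually constant on every bounded set. Its limit $g$ is therefore admissible, and in particular it is of class $C^{k+1}$. All the arcs are null for $g$, and they flatten $\R^d$. So $S=F-\nabla g$ is acyclic.

\emph{The case $k=\omega$, and (i).} By analyticity, $W_F$ is not constant on any of the shells $U_j=\{2^j<|x|<2^{j+1}\}$. Choose finite sets $X_j\subset U_j$ with $\conv X_j\supset B(0,2^j)$. Take $g_1$ and $\epsilon$ from Lemma~\ref{lem:stable}, and then a real-analytic $g$ from Lemma~\ref{lem:approx}. This $g$ is strict, so $\nabla^2g\succ0$ and $E_S\succ0$. If $h$ is a summand of $S=F-\nabla g$, then $\nabla h(B(0,2^j))$ has diameter at most $1/j$ for every $j$. Hence $h$ is affine.

\emph{Part (ii).} Let $F-\mu\,\mathrm{Id}$ be monotone and take $g_0=\mu|x|^2/4$. To describe sets, we use coordinates in which the lattice is $\Z^d$. Choose a finite set $X$ with $\conv X\supset[0,1]^d$, in general position: no coordinate of a point of $X$ is an integer, the first coordinates are distinct modulo $1$, and so are the second coordinates. A shear $x\mapsto x+f(x_2)e_1$, with $f$ continuous and $1$-periodic, moves the first coordinates of all points of $X$ into $(0,1)$ by integer amounts. A second shear $x\mapsto x+\tilde f(x_1)$, with $\tilde f$ continuous, $1$-periodic and valued in $\operatorname{span}(e_2,\dots,e_d)$, does the same for the other coordinates.

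The composition $\Phi$ of the two shears is a homeomorphism that commutes with $\Z^d$. So $U=\Phi^{-1}((0,1)^d)$ is a connected open set containing $X$, and its lattice translates are disjoint and have dense union. In particular, $W_F$ is not constant on $U$. Take the modification $g_0+\psi$ from Lemma~\ref{lem:link} and put $g=g_0+\sum_{m\in\Z^d}\psi(\cdot+m)$. This function is admissible and has periodic Hessian. Its null arcs flatten every closed cell $[0,1]^d+m$. Adjacent cells meet, so the arcs flatten $\R^d$.
\end{proof}

\begin{remark}
If $F-\mu\,\mathrm{Id}$ is monotone and $0<\mu'<\mu$, applying the theorem to $F-\mu'\,\mathrm{Id}$ shows that $g$ can be taken $\mu'$-strongly convex. Strong convexity of $g$ is what the algorithm of~\citep{lee2026} requires.
\end{remark}

\begin{remark}
The operators $F_\pm+\mathrm{Id}$ from~\eqref{eq:Fpm} are strongly monotone and have nonconstant curl. By (i), they have real-analytic decompositions $\nabla g_\pm+S_\pm$ with $E_{S_\pm}\succ0$. Then $S_++S_-$ is the gradient of $2(x^2+y^2)-g_+-g_-$, a function with positive definite Hessian. So the counterexample of \citet{shugart2026} can be made real-analytic.

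Our decomposition of $F_++\mathrm{Id}$ differs from the one in~\citep[Theorem 2.4]{lee2026}, whose convex part has second derivatives $2-|\sin x|$ and $2-|\sin y|$. Thus the uniqueness asserted in the introduction of~\citep{shugart2026} does not hold in general. The proof in that paper does not use it.
\end{remark}

\begin{remark}
Step 3 of Lemma~\ref{lem:arc} uses two derivatives of $E_F$. We do not know whether Theorem~\ref{thm:main} holds for $k=1$ or $k=2$.
\end{remark}

\section{Strict Monotonicity Is Not Enough}\label{sec:counter}

When the hypothesis of Theorem~\ref{thm:main} is weakened to $E_F\succ0$, there may be only one decomposition, and its Jacobian may be very irregular.

\begin{theorem}[Loss of regularity]\label{thm:counter}
Let $d\ge2$. Let $a:\R\to[0,\infty)$ be bounded and upper semicontinuous, with $a=0$ on $(-\infty,0)$, and let $f\in C^{1,1}(\R)$ satisfy $f''=a$ almost everywhere. There is a real-analytic Lipschitz operator $F:\R^d\to\R^d$, with $E_F\succ0$ everywhere, whose Asplund decomposition is unique up to additive constants and has convex part $x\mapsto f(x_1)$. In particular, if $a$ is the indicator function of $[0,1]$, then $F$ has no $C^1$ Asplund decomposition.
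\end{theorem}

\begin{proof}
Let $M=\sup a$ and $F_0(x)=(M+3)x+\sin(x_2)e_1$. Then $\|E_{F_0}-(M+3)I\|\le\frac12$, and $W_{F_0}$ is not constant on any nonempty open set. We will take $F=F_0-\nabla g$, where $g$ is strict for $F_0$. The functions $a_j(t)=\sup_s(a(s)-j|t-s|)$ are $j$-Lipschitz, satisfy $a\le a_j\le M$, and converge pointwise to $a$.

\emph{Step 1: lowering the Jacobian far away.} Fix $j\ge1$ and a point $z$. Put
\[
T=\big(a_j(z_1)+1/j\big)I,\qquad Q=E_{F_0}(z)-I-T\succeq0 .
\]
Take $u_Q$ and $\Lambda$ from Lemma~\ref{lem:cutoff}, with the bound $M+3$ on $\|Q\|$ and with $\epsilon=1/(8j)$. Put $r_j=1/(8j^2\Lambda)$ and $\psi_{j,z}(x)=r_j^2u_Q((x-z)/r_j)$. This function is supported in $B(z,1/(8j^2))$. On that ball, $E_{F_0}$ and $a_j(x_1)$ stay within $1/(8j)$ of their values at $z$. Hence $E_{F_0}-I-\nabla^2\psi_{j,z}$ is within $1/(4j)$ of $T+(1-\theta)Q$ for some $\theta\in[0,1]$, and on $B(z,r_j)$ it is within $1/(4j)$ of $T$. Also $I+\nabla^2\psi_{j,z}\succ0$.

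For each $j$, cover $[0,j]$ by finitely many intervals $(t-r_j,t+r_j)$. To each of these countably many intervals assign its own positive integer $i$ and the center $z=(t,i,0,\dots,0)$. Let $g_0$ be $|x|^2/2$ plus the sum of the corresponding functions $\psi_{j,z}$, whose supports are disjoint and locally finite. Then $\nabla^2g_0\succ0$ and
\begin{equation}\label{eq:lower}
E_{F_0}-\nabla^2g_0\succ a(x_1)I\ \text{ on }\R^d,\qquad E_{F_0}-\nabla^2g_0\preceq\big(a_j(x_1)+2/j\big)I\ \text{ on each }B(z,r_j).
\end{equation}
In particular, $g_0$ is strict for $F_0$.

\emph{Step 2: flattening a half-space.} The half-shells $U_j=\{2^j<|x|<2^{j+1},\ x_1<0\}$ are connected. Choose finite sets $X_j\subset U_j$ with $\conv X_j\supset B(0,2^j)\cap\{x_1\le-1/j\}$. Apply Lemma~\ref{lem:stable} to $F_0$ and $g_0$ to obtain $g_1$ and $\epsilon$. On $\{x_1\ge0\}$ we have $\nabla^2g_1=\nabla^2g_0$. Since $a$ is upper semicontinuous, the margin in the first inequality of~\eqref{eq:lower} has a positive lower bound on each compact set. We may therefore decrease $\epsilon$ so that it is smaller than this margin, and at most $1/j$ on each $B(z,r_j)$.

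Take a real-analytic $g$ from Lemma~\ref{lem:approx} and put $F=F_0-\nabla g$. Since $0\prec\nabla^2g\prec E_{F_0}$, the operator $F$ is Lipschitz and $E_F\succ0$. Moreover,
\begin{equation}\label{eq:final}
E_F\succeq a(x_1)I\ \text{ on }\R^d,\qquad E_F\preceq\big(a_j(x_1)+3/j\big)I\ \text{ on each }B(z,r_j)\cap\{x_1\ge0\}.
\end{equation}
For $x_1<0$, the first inequality holds because $a(x_1)=0$.

\emph{Step 3: the summands of $F$.} By~\eqref{eq:final}, $f(x_1)$ is a summand of $F$. Let $h$ be any summand. By Lemma~\ref{lem:stable}, $\nabla h$ is constant on $\{x_1<0\}$. After subtracting an affine function, $h$ vanishes there. A finite convex function that is constant on a line is constant on every parallel line, so $h$ depends only on $x_1$.

Restrict the monotone operator $F-\nabla h$ to the lines in direction $e_1$ through the centers $z$. By~\eqref{eq:final}, $h''\le a_j+3/j$ almost everywhere on $(0,j)$. Letting $j\to\infty$ gives $h''\le a$ almost everywhere. Thus $f(x_1)-h$ is convex for every summand $h$ of $F$.

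Write $f$ also for the function $x\mapsto f(x_1)$. If $h$ is a summand of $F-\nabla f$, then $f+h$ is a summand of $F$. So $-h$ is convex, and $h$ is affine. This shows that $F-\nabla f$ is acyclic. Finally, if $F=\nabla h+S$ is any Asplund decomposition, then the convex function $f-h$ is a summand of $S$, and it must be affine.
\end{proof}

\small
\normalsize

\end{document}
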